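# Persistent Prices and the Limits to Precision in Price-Exposure Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how precisely a price-exposure design can measure its reduced-form effect. We use the linear finite-population model of Moreno-Louzada, Figueira and Picchetti (2025), with mutually independent Gaussian AR(1) prices. The exposure-weighted unobservable may be any fixed path whose $\nu$-th moment norm, $\nu\ge2$, is at most a known $B$. Let $\sigma$ be the scale of price innovations, and let $H$ be the longest usable horizon, which is limited by panel length, mean reversion and omitted prices. As $H\to\infty$, for any number of regions, the minimax root mean squared error is asymptotic to $\pi B/(\mu_\nu\sigma\sqrt T\log H)$, where $\mu_\nu$ is the $L^\nu$ norm of a standard normal variable. The best instrumental-variables estimator has the same error without the factor $\mu_\nu$. Under a fourth-moment bound, its mean squared error is therefore $\sqrt3$ times the optimum. For bounded unobservables, the optimal rate is $\sqrt T(\log H)^{3/2}$, and no instrument built from prices and exposures attains it.

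## 1 Introduction

Many studies measure the local effects of a commodity boom with the variable

$$Z_{it}=A_i\times p_t,$$

where $A_i$ is the exposure of region $i$ and $p_t$ is a world price. Moreno-Louzada, Figueira and Picchetti (2025), hereafter MFP, derive this design from a multi-sector model. They hold the $N$ regions and $T$ periods fixed and treat only prices as random. Their distribution theory uses a $\sqrt{NT}$ normalization and serially independent prices, and they leave serial correlation for later work. Commodity prices are highly persistent (Deaton and Laroque, 1992). This paper determines how much precision the design can deliver when prices are Gaussian autoregressions.

The first contribution is a finite-sample lower bound that does not involve $N$. With serially independent prices, no estimator has worst-case error of smaller order than $T^{-1/2}$. Persistence can improve this by at most a factor of order $(\log T)^{3/2}$.

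Second, we find the exact asymptotic minimax risk for persistent prices under every finite moment bound $\nu\ge2$. The least favorable unobservable is Gaussian for every such $\nu$. This is unusual. In the classical location problem the least favorable distribution changes with the constraint, and the Gaussian one corresponds to a variance bound (Huber, 1981).

Third, we find the exact cost of using an instrumental-variables (IV) estimator, allowing any instrument that does not depend on outcomes. Its worst-case mean squared error is asymptotically at least $\mu_\nu^2$ times the optimum, and this factor is attained. The estimator that closes the gap uses the short-run volatility of the residual as a control variable at longer horizons.

Finally, we show that the factor $(\log T)^{3/2}$ is attained with random-walk prices and bounded unobservables, provided omitted prices matter little. In that case every IV estimator converges at a slower rate.

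That aggregate shocks make $T$ the relevant sample size is well understood (Arkhangelsky and Korovkin, 2019; Majerovitz and Sastry, 2023). Regression with random inputs and arbitrary fixed noise was studied by Goldenshluger and Polyak (1993) and Granichin (2002). Kandiros, Harshaw and Sävje (2026) prove design-based minimax lower bounds for network experiments.

Section 1.1 discusses the closest results. Section 2 sets up the model, Section 3 states the bounds, and Section 4 constructs the estimators. Section 5 concludes. Proofs are in the appendices.

### 1.1 Closest Results in the Literature

**Borusyak, Hull and Munro (2026).** The authors minimize worst-case approximate variance over recentered instruments. Under a second-moment bound, their Theorem 1 selects the whitened treatment. Its value is $TB^2/(\operatorname{tr}\Sigma^{1/2})^2$, where $\Sigma$ is the treatment covariance. For a random walk this gives the constant in our Theorem 1(ii), so that part is essentially theirs when $\nu=2$. We show that for persistent prices this value is optimal among all estimators if and only if $\nu=2$, and we find what replaces it.

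**Hull (2026).** This paper treats randomized experiments with bounded outcomes. Nonlinear estimators improve on affine ones there, but the relative gain vanishes in large populations. In our setting it diverges.

**Talagrand (1994); Bairaktari, Dahl and Larsen (2026); Harrison and Leeman (2026).** The same power of the logarithm governs small balls of the Brownian sheet and the uniform error of approximately private counting. Our argument for bounded unobservables borrows a theme of that literature: on a tree, contributions to a maximum add linearly across scales. We do not use those theorems.

## 2 Finite-Population Framework

There are $S\ge2$ sectors. For the focal sector $q$, write $A_i=A_{iq}>0$ and $p_t=p_{qt}$. The researcher observes $A_i$, $p_t$, the focal output $X_{iqt}$ and the outcome $Y_{it}$.

**Assumption 1 (Outcomes and first stage).** For all $i,s,t$,
$$X_{ist}=\alpha_{is}+\kappa_{is}A_{is}p_{st}+\varepsilon_{ist},\qquad Y_{it}=\sum_s\beta_{is}X_{ist}+\eta_{it}.$$
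The coefficients, the exposures, $\varepsilon_{ist}$ and $\eta_{it}$ are nonrandom.

**Assumption 2 (Prices).** For all $s$, $p_{s0}=0$ and $p_{st}=\rho p_{s,t-1}+\sigma e_{st}$. Here $0\le\rho\le1$, $\sigma>0$, and the $e_{st}$ are independent standard normal variables.

Assumption 1 is MFP's linear model. When $\rho=0$, Assumption 2 is the Gaussian case of their price-independence condition. Aggregating by exposure gives

$$y_t\equiv\frac{\sum_iA_iY_{it}}{\sum_iA_i^2}=\theta p_t+\gamma f_t+u_t,\qquad \theta=\frac{\sum_i\kappa_{iq}A_i^2\beta_{iq}}{\sum_iA_i^2}.\tag{1}$$

The term $\gamma f_t$, with $\gamma\ge0$, collects the omitted prices, and $f$ is an independent copy of $p$. The path $u$ collects all nonrandom terms. Our target $\theta$ is the two-way fixed effects (TWFE) estimand in MFP's Proposition 4. Its contamination term vanishes because prices are independent across sectors.

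**Assumption 3 (Size of the unobservables).** For some $\Gamma\ge0$, $B>0$ and $\nu\in[2,\infty]$,
$$\gamma\le\Gamma,\qquad \min_c\Big(\frac1T\sum_t|u_t-c|^\nu\Big)^{1/\nu}\le B.$$
For $\nu=\infty$, the second condition means $\min_c\max_t|u_t-c|\le B$.

Region effects are unrestricted. The path $u$ may contain trends, breaks and cycles of any form, including common time effects.

Fix $N$, $T$ and the focal exposures. Let

$$R_\nu=\inf_{\hat\theta}\ \sup\ \big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2},$$

where the supremum is over populations satisfying Assumptions 1–3. Estimators may use the whole observed panel and the values of $\rho,\sigma,B,\Gamma,\nu$.

Define $R^{IV}_\nu$ by restricting the infimum to ratios $\sum W_{it}Y_{it}/\sum W_{it}Z_{it}$. The instrument $W$ may be any function of exposures, focal prices and focal outputs that makes the denominator nonzero almost surely. This class includes TWFE, first differences, and generalized least squares with weights that do not depend on outcomes.

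## 3 Limits to Precision

Define the *usable horizon*

$$H=\min\Big\{T,\ \frac1{1-\rho},\ \max\Big(1,\frac{B^2}{\sigma^2\Gamma^2}\Big)\Big\},$$

with $1/0=\infty$. Beyond $H$ periods, either the sample ends, the price reverts, or omitted prices can move the outcome by more than $B$.

**Proposition 1 (Finite-sample lower bound).** *Under Assumptions 1–3, for all $N$, $T$ and $\nu\in[2,\infty]$,*
$$R_\nu\ \ge\ \frac{B}{28\,\sigma\sqrt T\,(1+\log_2H)^{3/2}}.$$

**Proof:** See Appendix A.

When $\rho=0$, the bound is $B/(28\sigma\sqrt T)$. Thus $\sqrt{NT}$ cannot be a uniform rate of convergence. MFP's variance formula allows for this, since their $\mathcal V_{NT}$ can grow in proportion to $N$.

Let $\xi$ be standard normal and set $\mu_\nu=(\mathbb E|\xi|^\nu)^{1/\nu}$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and fix $\nu$. Along any sequence of designs with $H\to\infty$, whatever the number of regions:*

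*(i) If $2\le\nu<\infty$, then*
$$R_\nu=(1+o(1))\,\frac{\pi B}{\mu_\nu\,\sigma\sqrt T\log H}.$$

*(ii) If $2\le\nu\le\infty$, then*
$$R^{IV}_\nu=(1+o(1))\,\frac{\pi B}{\sigma\sqrt T\log H}.$$

*(iii) There are absolute constants $c,C>0$ such that, for large $H$,*
$$\frac{cB}{\sigma\sqrt T(\log H)^{3/2}}\le R_\infty\le\frac{CB}{\sigma\sqrt T(\log H)^{3/2}}.$$

**Proof:** See Appendix A for the lower bounds and Appendix C for the upper bounds.

MFP's regularity conditions bound fourth moments. At $\nu=4$, the ratio $(R_4^{IV}/R_4)^2$ tends to $\mu_4^2=\sqrt3$. At $\nu=\infty$, the ratio is of order $\log H$.

The intuition is as follows. A persistent price provides $J\approx\log_2H$ experiments, at horizons $1,2,4,\dots$. Each carries information of order $T\sigma^2/b^2$ when the unobservable has amplitude $b$ at that horizon. Under a moment bound, independent amplitudes add in squares, so $b\approx B/\sqrt J$. Under a uniform bound they add linearly, so $b\approx B/J$.

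An unobservable can avoid Gaussian tails by making its short-run volatility depend on its long-run level. This leaves a trace that a nonlinear estimator can use. The risk of an IV estimator depends only on the products $u_tu_{t'}$, so it cannot exploit that trace.

*Remark 1 (Conventional regressions).* Take $\rho=1$ and $\gamma=0$ in (1). The path $u_t=Bt/T$ gives the levels regression an error of order $B/(\sigma\sqrt T)$. The path $u_t=(-1)^tB$ does the same to first differences. If $B=\sigma\sqrt T$, so that the unobservable is as large as the price itself, neither regression is uniformly consistent. Theorem 1 still gives a vanishing error for any fixed $\Gamma$.

*Remark 2 (The 2SLS estimand).* All our lower bounds use populations with $X_{iqt}=Z_{it}$, where $\theta$ equals MFP's 2SLS estimand. They therefore apply to that estimand too. The upper bounds are proved for $\theta$.

## 4 Estimation

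From now on we divide prices by $\sigma$ and outcomes by $B$, so that $\sigma=B=1$. This multiplies $\theta$, $\gamma$ and $\Gamma$ by $\sigma/B$ and leaves $H$ unchanged. We write $\|\cdot\|_m$ for the $L^m$ norm of a random variable.

### 4.1 Instruments at Many Horizons

Choose integers $n\ge4$ and $K\ge1$, and let $T_0=n^K\lfloor T/n^K\rfloor$. For $j=0,\dots,K$, partition $\{1,\dots,T_0\}$ into consecutive *blocks of level $j$*, each of length $n^j$. A block $I$ of level $j\ge1$ has children $I_1,\dots,I_n$, in time order. Sums over $I$ run over levels $1$ to $K$.

Let $U$ be an $n\times n$ matrix with operator norm at most one and $U\mathbf 1=0$. Define the instruments

$$z_{Ik}=\sum_{l=1}^nU_{kl}\sum_{t\in I_l}\Delta p_t .$$

Given residual functions $\psi_{Ik}:\mathbb R^T\to\mathbb R$, we take one Newton step from the first-difference estimator $\tilde\theta=\sum_{t\ge2}\Delta p_t\Delta y_t/\sum_{t\ge2}(\Delta p_t)^2$:

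$$Q(b)=\frac1{T_0}\sum_{I,k}z_{Ik}\,\psi_{Ik}(y-bp),\qquad \hat\theta=\tilde\theta+\frac{Q(\tilde\theta)}{\max\{-Q'(\tilde\theta),1\}}.\tag{2}$$

Write $|x|_I=\max_Ix-\min_Ix$, and let $\partial\psi(v)[x]$ denote the derivative at $v$ in direction $x$. We require each $\psi_{Ik}$ to be twice continuously differentiable and to satisfy, for some $\Lambda\ge1$ and all $v,x,x'$,

$$|\partial\psi_{Ik}(v)[x]|\le\Lambda|x|_I,\qquad|\partial^2\psi_{Ik}(v)[x,x']|\le\Lambda|x|_I|x'|_I.\tag{3}$$

Let $\langle a\rangle=\sum_{I,k}\frac{|I|}{nT_0}a_{Ik}$. This is a sum of $K$ averages, one for each level. Finally, define

$$\phi_{Ik}(t)=\sum_lU_{kl}\frac{\#\{t'\in I_l:t'\le t\}}{|I_l|},$$
$$D=\big\langle\partial\psi_{Ik}(u)[\phi_{Ik}]\big\rangle,\qquad V=\big\|\langle\psi_{Ik}(u+\gamma f)^2\rangle^{1/2}\big\|_4 .$$

The quantities $D$ and $V$ play the roles of a first stage and a residual standard deviation.

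**Proposition 2 (Risk of the one-step estimator).** *Suppose Assumptions 1–3 and (3) hold, and $\delta\equiv\Lambda K\sqrt{n^{K+1}/H}\to0$. Then, uniformly over populations with $D\ge1$,*
$$\sqrt T\,D\,\|\hat\theta-\theta\|_2\le(1+o(1))V+o(1).$$

**Proof:** See Appendix B.

### 4.2 Three Choices of Residual

For a path $v$, let $m_I$ be its mean on $I$, and write $\tilde m_k=m_{I_k}-m_I$.

**The best instrument.** Fix $K$ and let $n=\lfloor H^{1/(K+2)}\rfloor$. Take $\psi_{Ik}=\tilde m_k$, and let $U$ be the discrete Hilbert transform,

$$U_{kl}=\frac1n\cot\frac{\pi(k-l)}n\quad(k\ne l),\qquad U_{kk}=0.\tag{4}$$

Then (2) is linear in $y$ and equals one when $y=p$. It is therefore an IV estimator.

**Controlling for volatility.** For finite $\nu$, keep the same $n$ and $U$. Set
$$\epsilon=K^{-1/4},\qquad r_*=\frac1{\mu_\nu\sqrt K},\qquad w(r)=\frac{e^{1-r/r_*}}{r_*}.$$
Choose two smooth functions:

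- A Huber-type loss $g$. It is even, with $g(0)=0$ and $0\le g''\le1$. Moreover, $g''=1$ on $[-\epsilon/2,\epsilon/2]$ and $g''=0$ outside $[-\epsilon,\epsilon]$.
- A cap $\chi$ on $[0,\infty)$. It is nondecreasing and eventually constant, with $\chi(r)\le\min\{r,3/\sqrt K\}$. Moreover, $\chi(r)=r$ for $r\le2/\sqrt K$.

We assign each block a volatility $s_I$, starting from $s_I=0$ at level zero. Given the children's values, let $\bar s_I$ be their mean and $\tilde s_k=s_{I_k}-\bar s_I$. Regress the children's means on their volatilities:

$$r_I^2=\min_c\Big\{\frac2n\sum_kg(\tilde m_k-c\tilde s_k)+\frac{1+c^2}{K^2}\Big\},\qquad s_I=\sqrt{\bar s_I^2+\chi(r_I)^2}.\tag{5}$$

With $c_I$ the minimizer, put

$$d_{Ik}=\tilde m_k-c_I\tilde s_k,\qquad\psi_{Ik}=w(r_I)\,g'(d_{Ik}).\tag{6}$$

The next inequality is the main step toward Theorem 1(i). It says that variation left unexplained by (5) accumulates across horizons at least as a Gaussian variable would. It holds for every deterministic path.

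**Proposition 3 (Gaussian comparison).** *Let $\Phi$ be even, convex and $C^3$, with $\Phi''\le L$ and $|\Phi'''|\le L$. There is an absolute constant $C$ such that, for every $v$, $n$ and $K$,*
$$\frac1{T_0}\sum_{t\le T_0}\Phi(v_t)\ \ge\ \mathbb E\,\Phi\Big(\frac{\langle\chi(r_I)\rangle}{\sqrt K}\,\xi\Big)-CLK^{-1/4}.$$

**Proof:** See Appendix B.

**Comparing peaks.** For $\nu=\infty$, take $n=4$ and $K=\lfloor\frac12\log_4H\rfloor$. Let the first row of $U$ be $(0,1,0,-1)/\sqrt2$ and the other rows be zero. Set $\psi_{Ik}=0$ for $k>1$, and

$$\psi_{I1}=\tanh\frac{M_{I_3}-M_{I_1}}2,\qquad M_I=\log\Big(\frac1{|I|}\sum_{t\in I}e^{Kv_t}\Big).\tag{7}$$

This residual compares smoothed maxima of the first and third quarters of each block.

## 5 Conclusion

With independent Gaussian AR(1) prices, the worst-case precision of a price-exposure design is governed by the number of periods and the number of usable horizons. Adding regions does not change the asymptotic limit. When prices are persistent, a well-chosen instrument reaches the limit under a second-moment bound. Under any higher-moment bound, no instrument does.

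The upper bounds are asymptotic benchmarks. They assume known $\rho,\sigma,B,\Gamma,\nu$, and we make no claim that these estimators perform well in short panels. Adaptation to unknown bounds, non-Gaussian prices and the exact constant for $\nu=\infty$ are not settled here.

## Appendix A. Lower Bounds

We use the following populations. Set $\kappa_{is}=1$, $A_{is}=A_i$, $\alpha_{is}=\varepsilon_{ist}=0$, $\beta_{iq}=\theta$ and $\eta_{it}=A_iu_t$. Give one omitted sector the effect $\Gamma$ and all others the effect zero. Then $X_{iqt}=A_ip_t$ and $Y_{it}=A_iy_t$, so the data reduce to $(p,y)$ with

$$y=\theta p+\Gamma f+u.$$

Let $\Sigma$ be the covariance matrix of $p$, and set $\rho_*=1-1/H\le\rho$. Writing $e_t=e_{qt}$, split $p=x+\tilde x$ on $\{1,\dots,T\}$, where

$$x_t=\sum_{1\le t'\le\min(t,T)}\rho_*^{\,t-t'}e_{t'}.$$

Then $\mathbb Ex_t^2\le H$ and $\tilde x_t-\rho\tilde x_{t-1}=(\rho-\rho_*)x_{t-1}$. Since $0\le\rho-\rho_*\le1/H$,

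$$\mathbb E\,\tilde x^\top\Sigma^{-1}\tilde x\le T/H.\tag{8}$$

### A.1 Proof of Proposition 1

It suffices to treat $\nu=\infty$, the smallest class. If $H=\min\{T,1/(1-\rho)\}$, replace the split above by $x=p$ and $\tilde x=0$. Otherwise $\Gamma^2H\ge1$, and the right side of (8) is at most $\Gamma^2T$.

In both cases $x$ is an AR(1) process on $\{0,\dots,T\}$ with some coefficient $\varrho\in[0,1]$, and $\mathbb Ex_t^2\le H$. Also,
$$\mathbb E(x_{t+h}-x_t)^2\le h+(1-\varrho^h)^2\,\mathbb Ex_t^2\le2h.$$

**Expansion in tent functions.** Let $m=\lfloor\log_2H\rfloor$ and $J=m+1$. Let $T'\le2T$ be the least multiple of $2^m$ that is at least $T$. In this proof only, set $x_t=x_T$ for $t>T$.

For $a\in\{1,\dots,T'\}$, let $j=j(a)$ be the largest integer $j\le m$ such that $2^j$ divides $a$. Define $\Lambda_a(t)=(1-|t-a|/2^j)_+$. Successive linear interpolation gives $x=\sum_ac_a\Lambda_a$, where

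$$c_a=x_a\ \ (j=m),\qquad c_a=x_a-\tfrac12(x_{a-2^j}+x_{a+2^j})\ \ (j<m).$$

In both cases $\mathbb Ec_a^2\le2^{j+1}$. At most $T'/2^j$ indices have a given $j$, so $\sum_a\mathbb Ec_a^2\le4TJ$.

**The prior.** Draw independent $\zeta_a$ with the classical least-information density $\cos^2(\pi\zeta/2)$ on $[-1,1]$. Set $u=J^{-1}\sum_a\zeta_a\Lambda_a$. For each $j$ the tents sum to at most one, so $|u_t|\le1$.

Given $p$, changing $\theta$ from $0$ to $\theta_1$ has the same effect on $y$ as shifting each $\zeta_a$ by $\theta_1Jc_a$ and shifting $f$ by $\theta_1\tilde x/\Gamma$. The second shift is omitted when $\tilde x=0$.

Write the squared Hellinger distance as $\int(\sqrt{dP}-\sqrt{dP'})^2$. It is subadditive over independent coordinates. A shift of $\zeta_a$ by $h$ contributes at most $\pi^2h^2/4$, because the derivative of the root density has squared $L^2$ norm $\pi^2/4$. A shift of $f$ by $h$ contributes at most $h^\top\Sigma^{-1}h/4$. The squared distance between the two laws of $(p,y)$ is thus at most

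$$\theta_1^2T(\pi^2J^3+\tfrac14)\le11\,\theta_1^2TJ^3.$$

Take $\theta_1=1/(7\sqrt{TJ^3})$. The total variation distance is then below $1/2$. Under one of the two laws, any estimator errs by at least $\theta_1/2$ with probability at least $1/4$. Hence $R_\infty\ge\theta_1/4$. ∎

This also proves the lower bound in Theorem 1(iii).

### A.2 An Information Bound

Both remaining lower bounds use the classical covariance of "$1/f$ noise",

$$\Omega_{tt'}=\frac1{\log H}\int_{1/H}^1e^{-a|t-t'|}\,\frac{da}a .$$

Its diagonal entries equal one. Bounding its row sums gives $\|\Omega\|_{\rm op}\le1+2H/\log H$.

**Lemma A.** *Fix $s>0$ and let $\mathcal I_s=p^\top(s^2\Omega+\Gamma^2\Sigma)^{-1}p$. As $H\to\infty$,*
$$\mathbb E\,\mathcal I_s\le(1+o(1))\,\frac{T\log^2H}{\pi^2s^2}.$$

*Proof.* Let $\omega$ be the spectral density of $\Omega$, normalized so that $\frac1{2\pi}\int_{-\pi}^\pi\omega=1$. By Poisson summation, $\sum_he^{-a|h|}e^{ih\lambda}\ge2a/(a^2+\lambda^2)$. Hence

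$$\omega(\lambda)\log H\ge\int_{1/H}^1\frac{2\,da}{a^2+\lambda^2}=\frac2{|\lambda|}\big[\arctan(H|\lambda|)-\arctan|\lambda|\big].$$

For $2/H\le|\lambda|\le1/2$, the bracket is at least $\pi/2-|\lambda|-1/(H|\lambda|)$. For smaller $|\lambda|$ the integral is at least $H/4$. For $1/2<|\lambda|\le\pi$ it is at least $1/(1+\pi^2)$. Therefore

$$\frac1{\omega(\lambda)}\le\log H\Big[\frac{|\lambda|}\pi+C\Big(\lambda^2+\frac1H\Big)\Big].\tag{9}$$

Take $v\in\mathbb R^T$ and any square-summable extension of it to $\mathbb Z$, with Fourier transform $\hat v$. Parseval's identity and Cauchy–Schwarz give

$$v^\top\Omega^{-1}v=\sup_h\frac{(h^\top v)^2}{h^\top\Omega h}\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat v|^2}\omega .\tag{10}$$

The formula defining $x_t$ provides an extension with $\mathbb E|\hat x(\lambda)|^2=T/[H^{-2}+4\rho_*\sin^2(\lambda/2)]$. Integrating against (9),

$$\mathbb E\,x^\top\Omega^{-1}x\le\frac{T\log H}{\pi^2}\big(\log H+O(1)\big).$$

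By the triangle inequality, it remains to show that $\mathbb E\,\tilde x^\top(s^2\Omega+\Gamma^2\Sigma)^{-1}\tilde x=o(T\log^2H)$. There are three cases.

- If $H=1/(1-\rho)$, then $\tilde x=0$.
- If $H=\Gamma^{-2}$, then (8) bounds the expectation by $T$.
- If $H=T$, the recursion for $\tilde x$ gives $\mathbb E\tilde x_t^2\le T$ and $\mathbb E(\Delta\tilde x_t)^2\le4/T$. Extend $\tilde x$ by zero for $t\le0$ and by reflection about $T$. By (9), $1/\omega\le C\log T\,(T|1-e^{i\lambda}|^2+1/T)$. Then (10) gives a bound of order $T\log T$. ∎

### A.3 Lower Bound in Theorem 1(ii)

Draw $a$ with density $1/(a\log H)$ on $[1/H,1]$. Given $a$, let $u$ be a stationary symmetric Markov chain on $\{-1,1\}$ with lag-one correlation $e^{-a}$. Then $u$ satisfies Assumption 3 for every $\nu$, and $\mathbb Euu^\top=\Omega$.

In our populations, an IV estimator has the form $h(p)^\top y$ with $h^\top p=1$. By Cauchy–Schwarz and Jensen's inequality, its average mean squared error satisfies

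$$\mathbb E\,h^\top(\Omega+\Gamma^2\Sigma)h\ge\mathbb E[1/\mathcal I_1]\ge1/\mathbb E\,\mathcal I_1 .$$

Lemma A completes the proof. ∎

### A.4 Lower Bound in Theorem 1(i)

Fix $0<s<1/\mu_\nu$. Draw $u\sim N(0,s^2\Omega)$ and $\theta\sim N(0,1)$ independently. The average $T^{-1}\sum_t|u_t|^\nu$ has mean $(s\mu_\nu)^\nu<1$. By the Gaussian Poincaré inequality, its variance is at most $C_\nu\|\Omega\|_{\rm op}/T\to0$. So $u$ satisfies Assumption 3 with probability tending to one.

The posterior of $\theta$ is normal with variance $1/(1+\mathcal I_s)$. Put $\bar R^2=\pi^2s^2/(T\log^2H)$, fix $M>0$, and consider the loss $\min\{(\hat\theta-\theta)^2,M\bar R^2\}$. The posterior mean minimizes this loss, since the posterior is symmetric and unimodal. With $\xi$ independent of $p$, the Bayes risk is

$$\mathbb E\min\Big\{\frac{\xi^2}{1+\mathcal I_s},M\bar R^2\Big\}\ge\mathbb E\,\frac{\xi^2}{1+\mathbb E\,\mathcal I_s+\xi^2/(M\bar R^2)}\ge\bar R^2\Big(\mathbb E\frac{\xi^2}{1+\xi^2/M}-o(1)\Big).$$

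The first inequality uses $\min(a,b)\ge(1/a+1/b)^{-1}$ and Jensen's inequality. The second uses Lemma A.

Paths that violate Assumption 3 contribute $o(\bar R^2)$, because the loss is bounded by $M\bar R^2$. Now let $H\to\infty$, then $M\to\infty$, then $s\uparrow1/\mu_\nu$. ∎

## Appendix B. Proofs of Propositions 2 and 3

### B.1 Proof of Proposition 2

Here $H\to\infty$, $T\ge H$, $1-\rho\le1/H$, $\gamma^2\le1/H$ and $T_0/T\to1$. Constants may depend on the order of the moment being bounded.

Price changes are obtained from innovations through the filter $(1-z)/(1-\rho z)$. Its modulus on the unit circle is at most $2/(1+\rho)$. So for every fixed vector $h$,

$$\mathbb V\Big(\sum_th_t\Delta p_t\Big)\le\frac4{(1+\rho)^2}\sum_th_t^2.\tag{11}$$

**The initial estimator.** Given $f$, the numerator of $\tilde\theta-\theta$ is centered normal. By (11) and $\sum_t(\Delta u_t)^2\le4T$, its $L^m$ norm is at most $C\sqrt T$.

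Successive conditioning bounds the Laplace transform of the denominator by that of a $\chi^2_{T-1}$ variable. The same comparison therefore holds for negative moments. Hence $\|\tilde\theta-\theta\|_m\le C/\sqrt T$ for each fixed $m$ and large $T$.

**The score at the truth.** Write $Q(\theta)=T_0^{-1}\sum_I\sum_th_I(t)\Delta p_t$. Here $h_I$ vanishes outside $I$ and equals $\sum_kU_{kl}\psi_{Ik}(u+\gamma f)$ on $I_l$.

Each $h_I$ is constant on the children of $I$, and it sums to zero because $U\mathbf1=0$. The $h_I$ are therefore orthogonal. Their squared norms sum to at most $T_0\langle\psi_{Ik}(u+\gamma f)^2\rangle$. Given $f$, the score is centered normal, so (11) yields

$$\|Q(\theta)\|_2\le(1+o(1))V/\sqrt T,\qquad\|Q(\theta)\|_4\le CV/\sqrt T.\tag{12}$$

**The slope.** Let $\Xi=\sup|Q'(b)+D|$, where the supremum is over $|b-\theta|\le|\tilde\theta-\theta|$. We claim that $\|\Xi\|_8\le C\delta$. Start from

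$$-Q'(b)=\frac1{T_0}\sum_{I,k}z_{Ik}\,\partial\psi_{Ik}\big(u+\gamma f+(\theta-b)p\big)[p].$$

Let $p^\circ$ be the random walk with the same innovations as $p$, and let $z^\circ$ be its instruments. Put $\delta_0=\sqrt{n^K/H}$. Doob's inequality and the norm bound on $U$ give

$$\big\||p^\circ|_I\big\|_m\le C\sqrt{|I|},\qquad\|z^\circ_{Ik}\|_m\le C\sqrt{|I|/n}.$$

The increments of $p-p^\circ$ equal $-(1-\rho)p_{t-1}$ and have variance at most $1/H$. Since $\sum_l|U_{kl}|\le\sqrt n$,

$$\big\||p-p^\circ|_I\big\|_m\le C\delta_0\sqrt{|I|},\qquad\|z_{Ik}-z^\circ_{Ik}\|_m\le C\delta_0\sqrt{|I|/n}.$$

It follows that $\gamma|f|_I+|\tilde\theta-\theta|\,|p|_I$ has $L^m$ norm at most $C\delta_0$.

In each summand of $-Q'(b)$, replace the argument of $\partial\psi_{Ik}$ by $u$, and replace $(z,p)$ by $(z^\circ,p^\circ)$. By (3) and Hölder's inequality, the supremum over $b$ of the resulting error has $L^8$ norm at most $C\Lambda\delta_0|I|/\sqrt n$. Each level has $nT_0/|I|$ summands. The total error is therefore at most $C\Lambda K\sqrt n\,\delta_0=C\delta$.

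The remaining sum has mean $D$, because $\mathbb E[z^\circ_{Ik}p^\circ_t]=(|I|/n)\phi_{Ik}(t)$. By (3), each summand depends only on innovations in $I$. The sum is thus an average of $T_0/n^K$ independent terms, one for each block of level $K$. Each term has $L^8$ norm at most $C\Lambda K\sqrt n$. The Marcinkiewicz–Zygmund inequality bounds the deviation from the mean by $C\Lambda K\sqrt{n^{K+1}/T_0}\le C\delta$. This proves the claim.

**Conclusion.** Let $\hat D=\max\{-Q'(\tilde\theta),1\}$. Since $D\ge1$, we have $|\hat D-D|\le\Xi$ and $D/\hat D\le1+\Xi$. By the mean value theorem, for some $b$ between $\theta$ and $\tilde\theta$,
$$\hat D(\hat\theta-\theta)=Q(\theta)+(\tilde\theta-\theta)\big(\hat D+Q'(b)\big).$$
Hence
$$D|\hat\theta-\theta|\le\big(|Q(\theta)|+2|\tilde\theta-\theta|\,\Xi\big)(1+\Xi).$$
The result follows from (12) and Hölder's inequality. ∎

### B.2 Proof of Proposition 3

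For all $x$ and $h$,

$$\Phi(x+h)-\Phi(x)-\Phi'(x)h\ \ge\ (\Phi''(x)-L\epsilon)_+\,g(h).\tag{13}$$

Indeed, both sides vanish to first order at $h=0$, and the left side has the larger second derivative in $h$.

Let $F(m,s)=\mathbb E\Phi(m+s\xi)$. Fix a block $I$ and write $\chi_I=\chi(r_I)$. Apply (13) with

$$x=m_I+\bar s_I\xi,\qquad h_k=\tilde m_k+\tilde s_k\xi .$$

Then $x+h_k=m_{I_k}+s_{I_k}\xi$ and $\sum_kh_k=0$. Taking $c=-\xi$ in (5) shows that, for every value of $\xi$,

$$\frac2n\sum_kg(h_k)\ge\chi_I^2-\frac{1+\xi^2}{K^2}.$$

This is the step that requires volatility as a control. Averaging (13) over $k$ and $\xi$ gives

$$\frac1n\sum_kF(m_{I_k},s_{I_k})\ge\mathbb E\Big[\Phi(x)+\tfrac12\Phi''(x)\chi_I^2\Big]-\tfrac12L\epsilon\chi_I^2-\frac L{K^2}.$$

Let $\xi'$ be an independent standard normal variable. Taylor's theorem gives

$$F(m_I,s_I)=\mathbb E\Phi(x+\chi_I\xi')\le\mathbb E\Big[\Phi(x)+\tfrac12\Phi''(x)\chi_I^2\Big]+L\chi_I^3.$$

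Since $\chi_I\le3/\sqrt K$ and $\epsilon=K^{-1/4}$, these combine to

$$\frac1n\sum_kF(m_{I_k},s_{I_k})\ge F(m_I,s_I)-CLK^{-5/4}.\tag{14}$$

Let $s^{(j)}$ and $\chi^{(j)}$ be the averages of $s_I$ and $\chi_I$ over level $j$. The function $F$ is jointly convex and even in $m$. Applying (14) through all $K$ levels, and then Jensen's inequality, yields

$$\frac1{T_0}\sum_{t\le T_0}\Phi(v_t)\ge F(0,s^{(K)})-CLK^{-1/4}.$$

Convexity of the Euclidean norm gives $(s^{(j)})^2\ge(s^{(j-1)})^2+(\chi^{(j)})^2$. Hence

$$s^{(K)}\ge\Big(\sum_j(\chi^{(j)})^2\Big)^{1/2}\ge\frac{\langle\chi_I\rangle}{\sqrt K}.$$

The function $F(0,\cdot)$ is nondecreasing on $[0,\infty)$, which completes the proof. ∎

## Appendix C. Upper Bounds in Theorem 1

### C.1 The Hilbert Transform and Part (ii)

The matrix (4) is circulant and antisymmetric, so $U\mathbf 1=0$. We use the classical identity
$$\sum_{l=1}^{n-1}\cot\frac{\pi l}n\,\sin\frac{2\pi jl}n=n-2j\qquad(0<j<n).$$
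It shows that the remaining eigenvalues have modulus $|1-2j/n|$. Hence $\|U\|_{\rm op}\le1$.

**Lemma C.** *For the matrix (4) and $\phi=\phi_{Ik}$, with absolute implied constants,*
$$|\phi|_{I_l}\le1\ \text{ for all }l,\qquad\tilde m_k(\phi)=\frac{\log n}\pi+O(1),\qquad\frac1n\sum_l|\tilde m_l(\phi)|=O(1).$$

*Proof.* Let $P_l=\sum_{l'\le l}U_{kl'}$. Since $P_0=P_n=0$, we may read indices modulo $n$. On $I_l$, the function $\phi$ lies between $P_{l-1}$ and $P_l$, which differ by $|U_{kl}|\le1$.

For $0\le i\le n/2$, put $\tau_i=\frac1n\sum_{i<i'\le n/2}\cot(\pi i'/n)$. Then $P_{k+i}=P_{k-1-i}=P_k-\tau_0+\tau_i$. So on a child at circular distance $i$ from $k$, the mean of $\phi$ is $\tau_i+O(1)$ plus a constant common to all children.

On $(0,\pi/2]$ we have $0\le\cot x\le1/x$ and $\cot x=1/x+O(1)$. Thus $\tau_0=\pi^{-1}\log n+O(1)$. The $\tau_i$ are nonnegative, and their average over the children is
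$$n^{-2}\sum_{1\le i\le n/2}(2i-1)\cot(\pi i/n)\le1.$$
The claims follow. ∎

Now fix $K$, take $\psi_{Ik}=\tilde m_k$, and let $H\to\infty$. Condition (3) holds with $\Lambda=1$, and $\delta\le K/\sqrt n\to0$. By Lemma C, $D=K(\pi^{-1}\log n+O(1))$.

The quantity $\langle\psi_{Ik}(v)^2\rangle$ is the average variance of $v$ within blocks of level $K$. Its square root is a seminorm, so $V\le\sqrt{T/T_0}+C\gamma n^{K/2}=1+o(1)$. Proposition 2 gives

$$\limsup\ \sqrt T\log H\cdot R_\nu^{IV}\le\pi\,\frac{K+2}K.$$

Letting $K\to\infty$ proves part (ii). ∎

### C.2 Part (i)

Use the residual (6), with $K>256$ fixed. Below, $C_K$ may depend on $K$, $\nu$, $g$ and $\chi$, but not on $n$ or $v$.

**Smoothness.** By (5), $s_I\le3$ for all blocks. At positive levels, $r_I\ge1/K$ and $s_I\ge1/K$. The minimizer $c_I$ solves

$$\frac c{K^2}-\frac1n\sum_lg'(\tilde m_l-c\tilde s_l)\,\tilde s_l=0.$$

Since $|g'|\le\epsilon$, we have $|c_I|\le3\epsilon K^2$. The left side has derivative at least $K^{-2}$ in $c$.

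Both this left side and the objective in (5) are averages of functions of $(c,\tilde m_l,\tilde s_l)$. On the ranges just found, these functions have first and second derivatives bounded by $C_K$. Implicit differentiation gives, with dots denoting derivatives in any one direction,

$$|\dot c_I|+|\dot r_I|\le\frac{C_K}n\sum_l\big(|\dot{\tilde m}_l|+|\dot{\tilde s}_l|\big).\tag{15}$$

Suppose the children's volatilities satisfy (3) on their own blocks with a constant $C_K$. Each $\tilde m_l$ satisfies (3) with constant one. Differentiating once more shows that $c_I$ and $r_I$ satisfy (3) with a larger $C_K$. By the chain rule, so do $s_I$ and $\psi_{Ik}$.

Induction over the $K$ levels gives $\Lambda\le C_K$. Hence $\delta\to0$.

**Variance.** We have $g'^2\le2g$, because $0\le g''\le1$ and $g(0)=g'(0)=0$. Also $rw(r)\le1$. Thus $\frac1n\sum_k\psi_{Ik}^2\le w(r_I)^2r_I^2\le1$, and $V\le\sqrt K$.

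**Slope.** Differentiate in the direction $\phi_{Ik}$. By Lemma C and (3), each child's volatility has derivative at most $C_K$ in absolute value. By (15) and Lemma C, so do $c_I$ and $r_I$. Therefore

$$D\ge\frac{\log n}\pi\,\big\langle w(r_I)\,g''(d_{Ik})\big\rangle-C_K.\tag{16}$$

We claim that every block satisfies

$$\frac{w(r_I)}n\sum_kg''(d_{Ik})\ \ge\ \Big(1-\frac{16}{\sqrt K}\Big)\frac{2-\chi(r_I)/r_*}{r_*}.\tag{17}$$

Note that $r_*\le1/\sqrt K$, because $\mu_\nu\ge1$. If $r_I\ge2r_*$, the right side of (17) is nonpositive. Otherwise $\chi(r_I)=r_I$, and $w(r_I)\ge(2-r_I/r_*)/r_*$ by convexity. By (5), the fraction of $k$ with $|d_{Ik}|>\epsilon/2$ is then at most $4r_I^2/\epsilon^2\le16/\sqrt K$. For all other $k$, $g''(d_{Ik})=1$. This proves (17).

**Using the moment bound.** Fix $0<\iota<1$. Approximate $\nu(\nu-1)|x|^{\nu-2}$ from below by even, nonnegative, smooth functions of compact support, and integrate twice from zero. By monotone convergence, this gives a function $\Phi$ as in Proposition 3 with

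$$0\le\Phi(x)\le|x|^\nu,\qquad\mathbb E\,\Phi\big((1+\iota)\xi/\mu_\nu\big)>1.$$

The choice of $\Phi$ does not depend on $K$.

Apply Proposition 3 to $v=u-c$, where $c$ attains the minimum in Assumption 3. Subtracting $c$ leaves every $r_I$ unchanged. The left side of the inequality is at most $T/T_0\to1$. So for every sufficiently large $K$, and then all sufficiently large $H$,

$$\langle\chi(r_I)\rangle\le(1+\iota)\sqrt K/\mu_\nu=(1+\iota)Kr_*,$$

uniformly in $u$. By (16) and (17),

$$D\ge\Big(1-\frac{16}{\sqrt K}\Big)(1-\iota)\,\mu_\nu K^{3/2}\,\frac{\log n}\pi-C_K .$$

Proposition 2 now gives

$$\limsup\ \sqrt T\log H\cdot R_\nu\le\frac\pi{\mu_\nu}\cdot\frac{(K+2)/K}{(1-16/\sqrt K)(1-\iota)}.$$

Let $K\to\infty$ and then $\iota\to0$. ∎

### C.3 Part (iii)

Use the residual (7), and write $x_I=(M_{I_3}-M_{I_1})/2$. The first derivative of $2x_I$ is $K$ times a difference of weighted means. Its second derivative is $K^2$ times a difference of weighted covariances. So (3) holds with $\Lambda\le CK^2$. Since $4^K\le\sqrt H$, we have $\delta\to0$. Clearly $V\le\sqrt K$.

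The function $\phi_{I1}$ equals $0$ on $I_1$ and $1/\sqrt2$ on $I_3$. Evaluating at $v=u$,

$$D=\frac K{8\sqrt2}\sum_I\frac{|I|}{T_0}\cosh^{-2}x_I .$$

In the identity $e^{M_I}=\frac14\sum_ke^{M_{I_k}}$, replace the first and third terms by their average. The arithmetic–geometric mean inequality then gives

$$M_I\ge\frac14\sum_kM_{I_k}+\frac12\log\cosh x_I .$$

Multiply by $|I|/T_0$ and sum over blocks. The terms in $M$ telescope, leaving

$$\sum_I\frac{|I|}{T_0}\log\cosh x_I\le2K(\max_tu_t-\min_tu_t)\le4K.$$

The weights $|I|/T_0$ sum to $K$. Jensen's inequality, applied to $\cosh^{-2}=\exp(-2\log\cosh)$, gives $D\ge e^{-8}K^2/(8\sqrt2)$.

Proposition 2 yields $R_\infty\le CT^{-1/2}K^{-3/2}$ for large $H$. Since $K$ is of order $\log H$, this proves part (iii). ∎
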